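# Sharp accuracy thresholds for testing a version space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a test set can determine the error probabilities of all the functions compatible with a training set, for a learnable rule and an unknown input distribution. Consider the worst class of VC dimension $d$, with $m_1$ training and $m_2$ test examples. We prove that the best accuracy of any estimator is asymptotic to $R(m_2/m_1)(d/m_1)\ln(m_1/d)$ as $m_1/d\to\infty$, uniformly in $d$ and $m_2$, with an explicit function $R$. In this limit a test set improves on a blind guess by a fraction of at most $\mathrm e^{-m_1/m_2}$. We also find the asymptotic accuracy of the test frequencies when $m_2/m_1$ is bounded away from zero. For every fixed VC class and target the same laws hold as upper limits, with $d$ replaced by a combinatorial exponent. For the perceptron with $N$ inputs this exponent is $\lfloor (N-1)/2\rfloor$.

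## 1. Introduction

The Vapnik–Chervonenkis (VC) theorem [1] bounds the difference between frequencies and probabilities over a whole class of functions. In practice the examples are usually divided in two. One part is used for training, and the other for testing the functions that survive. If many of these functions are examined, the test has to be accurate for all of them at once. Parrondo and Van den Broeck [2] proposed a version of the VC theorem for this situation, which they called frequency sampling in the version space.

Their setting raises a question that, to our knowledge, has not been asked: how much is the test set worth? Training alone confines the error probabilities to a small interval. It is not obvious how much testing adds to this, or whether the test frequency is the right way to use the test set. We answer both questions, with sharp constants, in the limit of many training examples.

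Section 2 reviews the problem. In section 3 we determine which pairs of error probability and test frequency can occur in a version space, and deduce the accuracy of the frequencies. In section 4 we find the best accuracy of an arbitrary estimator. In section 5 we show that the resulting laws apply to each individual VC class, which enters through a single number. Section 6 contains a discussion, and the proofs are given in the appendices.

## 2. Review of frequency sampling in the version space

Let $\mathcal F$ be a class of functions $f:\Omega\to\{+1,-1\}$ with VC dimension at most $d$, where $d\ge1$, and let $\bar f\in\mathcal F$ be the target. Examples are drawn independently from an unknown distribution on $\Omega$. The *error set* of $f$ is the set on which it differs from $\bar f$, and $e_f$ is its probability. We assume that points are measurable and that the usual measurability conditions of VC theory [3] hold.

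The version space $V$ consists of the *compatible* functions, those that make no error on $m_1$ training examples. The error frequency of $f$ on $m_2$ further test examples is $\nu_f$. We write

$$\alpha_1=m_1/d,\qquad \alpha_2=m_2/d,\qquad \tau=m_2/m_1 .$$

An *estimator* is any rule, possibly randomized, that uses the two samples to assign a number $\hat e_f$ to each $f\in V$. It may depend on the class and even on the target, but not on the distribution. Fix $0<\eta<1$. The accuracy threshold of an estimator is the infimum of those $\epsilon$ for which

$$\mathrm{Prob}\Big[\sup_{f\in V}|\hat e_f-e_f|>\epsilon\Big]\le\eta\qquad\text{for every distribution.}\tag{1}$$

We denote by $\epsilon_{\rm freq}$ the threshold of $\hat e_f=\nu_f$, and by $\epsilon_{\rm opt}$ the infimum of the thresholds of all estimators. None of our asymptotic formulae depends on $\eta$.

The threshold given for the frequencies in equation (26) of [2] is

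$$\frac{\ln(2\alpha_2)}{\sqrt{\alpha_1\alpha_2}}.\tag{2}$$

Later work improves the dependence on $\alpha_2$. Combining [3] with the relative deviation bound of Li, Long and Srinivasan [4] gives $\epsilon_{\rm freq}=O(\ln\alpha_1/\sqrt{\alpha_1\alpha_2})$ for $m_2\ge m_1$, with an unspecified constant. The constants in one-sample bounds have been improved in [5, 6], and the benefit of testing similar models on a common test set is studied in [7].

For the worst error in the version space, lower bounds of order $\ln\alpha_1/\alpha_1$ are known for special classes [8, 9] and for half-spaces [10]. Hanneke [11] characterized the classes for which a logarithm occurs. We know of no sharp constant for the two-sample problem, and of no lower bound for it that covers arbitrary estimators.

## 3. The accuracy threshold for test frequencies

Put $H=d\ln\alpha_1$ and represent each function by the point

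$$(x_f,y_f)=\frac{m_1}{H}\,(e_f,\nu_f).\tag{3}$$

Let $h(y,x)=y\ln(y/x)-y+x$, with $h(0,x)=x$ and $h(y,0)=\infty$ for $y>0$. For $\tau>0$ define

$$I_\tau(x,y)=x+\tau h(y,x),\qquad K_\tau=\{(x,y):x,y\ge0,\ I_\tau(x,y)\le1\}.\tag{4}$$

The function $I_\tau$ is convex and homogeneous of degree one, and $K_\tau$ is compact.

Heuristically, a function survives training and lands near $(x,y)$ with probability $\mathrm e^{-HI_\tau(x,y)}$, and there are about $\mathrm e^H$ distinguishable functions. This is a competition between energy and entropy of the kind studied in [12]. It predicts the correct answer (see appendices A and B).

*Let $\alpha_1\to\infty$ with $\tau$ fixed and positive, and prescribe any positive distance. With probability tending to one, uniformly in $d$, the class, the target and the distribution, all compatible functions lie within that distance of $K_\tau$. Conversely, let $\mathcal S_d$ be the class whose error sets are the sets of at most $d$ points of an infinite space. For any point of $K_\tau$ there are distributions under which, with probability tending to one, some compatible function of $\mathcal S_d$ lies within that distance of the point.*

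The accuracy of the frequencies is therefore governed by the largest value of $|y-x|$ on $K_\tau$. For every real $\lambda$ one has $h(y,x)\ge\lambda y-(\mathrm e^\lambda-1)x$, with equality at $y=\mathrm e^\lambda x$. Let $\lambda_-<0<\lambda_+$ be the roots of

$$\mathrm e^\lambda-1-\lambda=1/\tau .\tag{5}$$

Then $I_\tau(x,y)\ge\tau\lambda_\pm(y-x)$, with equality along a ray. Hence $y-x$ ranges over $[1/(\tau\lambda_-),\,1/(\tau\lambda_+)]$. Since $|\lambda_-|>\lambda_+$, the largest deviation is an overestimate, of size

$$F(\tau)=\frac1{\tau\lambda_+}.\tag{6}$$

The resulting threshold remains valid for arbitrarily large test sets. *For any $\tau_0>0$, as $\alpha_1\to\infty$,*

$$\sup_{\mathcal F,\bar f}\epsilon_{\rm freq}=(1+o(1))\,F(\tau)\,\frac{\ln\alpha_1}{\alpha_1}\tag{7}$$

*uniformly in $d\ge1$ and $\tau\ge\tau_0$.* The supremum is over all classes of VC dimension at most $d$ and all their targets. Because of the uniformity, one may take the thermodynamic limit $d\to\infty$ first.

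For large $\tau$ one has $F(\tau)\sim(2\tau)^{-1/2}$, so the threshold becomes

$$\frac{\ln\alpha_1}{\sqrt{2\alpha_1\alpha_2}},\tag{8}$$

however fast $\alpha_2$ grows.

For fixed $\tau$, expression (2) corresponds to the coefficient $\tau^{-1/2}$. This is smaller than $F(\tau)$ when $m_1/m_2>3.216\ldots$, so (2) is not a valid bound in that range. The discrepancy arises between equations (47) and (22) of [2], where $(1+m_1/2m_2)^{-k}$ is replaced by the smaller quantity $\mathrm e^{-m_1k/2m_2}$.

Equation (7) also tells us how to divide $m$ examples in fixed proportions. By (5), the coefficient of $(d/m)\ln(m/d)$ is

$$(1+\tau)F(\tau)=\frac{\mathrm e^{\lambda_+}}{\lambda_+}-1 .$$

It is smallest at $\lambda_+=1$. The frequencies are thus most accurate when a fraction $1/(\mathrm e-1)\approx0.58$ of the examples is kept for testing, and the coefficient is then $\mathrm e-1$.

## 4. The accuracy threshold for arbitrary estimators

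Given the observed value $y_f$, the unknown $x_f$ lies, up to a small error, in the horizontal section of $K_\tau$ at that height. A natural estimate is the midpoint of this section. Its accuracy is governed by

$$R(\tau)=\tfrac12\max\{x-x':(x,y),(x',y)\in K_\tau\},\qquad R(0)=\tfrac12 .\tag{9}$$

This quantity is analogous to the modulus of continuity of Donoho and Liu [13].

A general estimator has much more information than $\nu_f$. It sees the examples themselves and the behaviour of every other function on them. In the worst case none of this helps. *As $\alpha_1\to\infty$,*

$$\sup_{\mathcal F,\bar f}\epsilon_{\rm opt}=(1+o(1))\,R(\tau)\,\frac{\ln\alpha_1}{\alpha_1}\tag{10}$$

*uniformly in $d\ge1$ and $m_2\ge0$.* The upper bound is attained by a rule that uses only $\nu_f$, $d$, $m_1$ and $m_2$ (appendix A). The lower bound holds for $\mathcal S_d$ (appendix B).

To compute $R$, write the end points of a section at height $y>0$ as $x_\pm=z\mathrm e^{\pm t}$. The difference of the two equations $I_\tau(x_\pm,y)=1$ gives $y=(1+1/\tau)z\sinh t/t$. Their mean then determines the half-width $z\sinh t$. Every $t>0$ occurs, and $t\to\infty$ gives the section $y=0$. Consequently,

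$$\frac1{R(\tau)}=(1+\tau)\inf_{t>0}\left[\coth t+\frac1t\ln\frac{(1+\tau)\sinh t}{\mathrm e\,\tau t}\right].\tag{11}$$

Some values of the coefficient of $\ln\alpha_1/\alpha_1$ are as follows.

| $m_2/m_1$ | $0$ | $1/4$ | $1$ | $4$ |
|---|---|---|---|---|
| expression (2) | – | 2 | 1 | 0.5 |
| frequencies, $F$ | – | 2.065 | 0.872 | 0.395 |
| best estimator, $R$ | 0.5 | 0.497 | 0.443 | 0.303 |

The value $R(0)=1/2$ belongs to the blind guess $\hat e_f=\ln\alpha_1/(2\alpha_1)$, which ignores the test set. The set $K_\tau$ lies in the strip $0\le x\le1$. It contains $(1,1)$ and also $(\mathrm e^{-1/\tau},1)$, because $\mathrm e^{1/\tau}\ge1+1/\tau$. Therefore

$$\tfrac12\big(1-\mathrm e^{-m_1/m_2}\big)\le R(\tau)\le\tfrac12 .\tag{12}$$

The gain from a small test set thus vanishes to all orders in $\tau$. A test set as large as the training set gains about 11%. The raw frequencies are less accurate than the blind guess unless $\tau>2.62\ldots$.

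For large test sets the frequencies become optimal. Indeed, $R\le F$ by definition, while for $0<\theta<1$,

$$I_\tau\Big(\tfrac12\pm\frac{\theta}{\sqrt{2\tau}},\ \tfrac12\Big)\to\frac{1+\theta^2}2<1\qquad(\tau\to\infty).\tag{13}$$

Hence $R(\tau)\sim F(\tau)\sim(2\tau)^{-1/2}$.

## 5. Accuracy thresholds for a given class

We now fix a class of finite VC dimension and a target. Let $\Delta(n,k)$ be the largest number of classifications with at most $k$ errors that the class induces on a set of at most $n$ points. Counts of this type are known in computational geometry as shallow-cell complexities, and have been used to bound nets and packings [14–16]. Define

$$s=\sup_k\ \limsup_{n\to\infty}\frac{\ln\Delta(n,k)}{\ln n},\qquad 0\le s\le d .\tag{14}$$

*For every such class and target, and any choice of $m_2$ as a function of $m_1$,*

$$\limsup_{m_1\to\infty}\frac{m_1\,\epsilon_{\rm opt}}{R(\tau)\ln m_1}=s .\tag{15}$$

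*If $\tau$ is bounded away from zero, then also*

$$\limsup_{m_1\to\infty}\frac{m_1\,\epsilon_{\rm freq}}{F(\tau)\ln m_1}=s .\tag{16}$$

*Both are true limits if (14) is unchanged when its upper limit is replaced by a lower limit* (see appendix C).

The functions $F$ and $R$ are therefore universal. Whenever $s>0$, the conclusions of sections 3 and 4 on the value of the test set and on the best division of the examples apply to the given class, in the sense of these upper limits.

For the perceptron with $N$ real inputs, no threshold and a non-zero target vector, appendix C gives

$$s=\left\lfloor\frac{N-1}2\right\rfloor ,\tag{17}$$

and the limits exist. The VC dimension is $N$. Thus, even for the worst input distributions, the thresholds of a large perceptron are about half of those allowed by its VC dimension.

The exponent need not be an integer. Take as error sets the empty set and the edges in the disjoint union of the incidence graphs of the projective planes of prime order. These graphs have no 4-cycles, the largest number of edges on $n$ vertices is of order $n^{3/2}$, and $s=3/2$.

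## 6. Discussion

The small value of the test set comes from asking about the whole version space. For one compatible function chosen before testing, the standard deviation of $\nu_f$ is at most $\sqrt{e_f/m_2}$. At fixed $\tau$ this is smaller than (10) by a factor of order $\sqrt H$ or more. Our thresholds describe what can be guaranteed when the function may be chosen after the test examples have been seen.

The lower bounds hold even when the target is known, so the difficulty lies in the unknown input distribution. Accordingly, at fixed $\tau$ the accuracy (10) can be reached without the labels of the test examples. Hanneke's algorithm [17] constructs from the training set a classifier whose error probability is $O((d+\ln(1/\zeta))/m_1)$ with probability $1-\zeta$. For $\ln(1/\zeta)=\sqrt H$ this error is $o(H/m_1)$. By Markov's inequality, so is the test frequency of that classifier, with probability tending to one. Counting disagreements with it in place of errors therefore shifts every $y_f$ by $o(1)$, which the estimator of appendix A tolerates.

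The results have two limitations. They give only the leading term in $\ln\alpha_1$, and the corrections may be substantial at moderate sample sizes. Also, the distributions used in the lower bounds depend on the sample sizes. There is thus no conflict with the $1/\alpha_1$ learning curves found in statistical mechanics for particular input distributions.

## Appendix A

We prove the upper bounds. Throughout the appendices we consider a sequence of problems with $\alpha=\alpha_1\to\infty$, and put $L=\ln\alpha$. An event is *likely* if its probability tends to one. Inequalities are meant for large $\alpha$.

To prove uniformity it suffices to treat an arbitrary such sequence. Passing to subsequences, we may assume that $\tau\to\tau_*\in[0,\infty]$. For $\tau\le\tau'$ one has $K_{\tau'}\subset K_\tau\subset(\tau'/\tau)K_{\tau'}$, so $K_\tau$, $F$ and $R$ are continuous on $(0,\infty)$. By (12), $R$ is also continuous at zero.

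We use three published results.

* **Compatible functions** [3]. For $m_1\ge\max(d,8/\epsilon)$, the probability that some compatible function has $e_f>\epsilon$ is at most $2(2\mathrm e\alpha)^d2^{-\epsilon m_1/2}$.
* **Packings** [18]. In a class of VC dimension at most $d$, a family of sets whose symmetric differences all have probability greater than $\delta$ has at most $\mathrm e(d+1)(2\mathrm e/\delta)^d$ members.
* **Relative deviations** [4]. There is an absolute constant $c_0$ with the following property. Let $0<a,\beta,\zeta\le1/2$ and $m\ge c_0[d\ln(1/\beta)+\ln(1/\zeta)]/(a^2\beta)$. With probability at least $1-\zeta$, the probability $p$ and the frequency $\nu$ on $m$ examples of every set in a class of VC dimension at most $d$ satisfy $|\nu-p|\le a(\beta+\nu+p)$.

We treat two cases together. In the first, $d$, the class and the target may vary, and $H=dL$. In the second, they are fixed, and we use $H=s'\ln m_1$ in (3), with a fixed $s'>s$. In both cases $dL=O(H)$ and $d=o(H)$.

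Fix $0<\gamma<1/2$. Below, $C$ denotes constants independent of $\gamma$, and functions are identified with their error sets.

*A finite approximation.* By the first result it is likely that all compatible functions have $e_f\le\epsilon_0=4L/\alpha$. Among all the functions with $e_f\le\epsilon_0$, choose a maximal family $G$ whose symmetric differences have probability greater than $\delta=\alpha^{-1-\gamma}$. This family does not depend on the samples. Each such $f$ has a neighbour $g\in G$ with $\mathrm{Prob}(f\triangle g)\le\delta$. Moreover,

$$|G|\le\alpha^{2d},\qquad \ln|G|\le(1+C\gamma)H .\tag{18}$$

These inequalities follow from the packing bound, except for the second one in the case of a fixed class, which is proved in appendix C.

*Neighbours differ on few examples.* Let $m\le m_1\alpha^{\gamma/2}$ and $k_0=\lceil20d/\gamma\rceil$. We claim that it is likely that no set $f\triangle g$, with $g\in G$ and probability at most $\delta$, contains more than $k_0$ of $m$ random examples.

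Fix $g$. The sets $f\triangle g$ form a class of VC dimension at most $d$. Draw $n=\lceil d/\delta\rceil$ additional examples. By Markov's inequality, a given set of probability at most $\delta$ contains at most $4d$ of them with probability at least $1/2$. At the cost of a factor two, we may therefore require this of the offending set as well.

Condition on the $m+n$ examples and permute them at random. By Sauer's lemma they carry at most $(\mathrm e(m+n)/d)^d\le\alpha^{2d}$ patterns. In a pattern with at least $k_0$ members, mark $k_0$ of them. For this pattern to offend, at least $k_0-4d$ marked members must fall among the first $m$ examples. This has probability at most $2^{k_0}(m/n)^{k_0-4d}$, where $m/n\le\alpha^{-\gamma/2}$. Summing over the patterns and over $g$ gives at most

$$2\alpha^{4d}\,2^{k_0}\alpha^{-9d}\to0 ,$$

which proves the claim.

In particular, it is likely that the neighbour of every compatible function makes at most $k_0$ training errors. When $0<\tau_*<\infty$, we can also apply the claim to the test set. It is then likely that, for all such pairs,

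$$|x_f-x_g|\le m_1\delta/H=o(1),\qquad |y_f-y_g|\le k_0/(\tau H)=o(1).\tag{19}$$

The first of these inequalities holds for every $\tau$.

*Large test sets.* When $\tau_*=\infty$, we instead apply the relative deviation bound to the classes $\{f\setminus g:f\in\mathcal F\}$ and $\{g\setminus f:f\in\mathcal F\}$, for each $g\in G$. Take

$$\beta=\gamma^2H/m_1,\qquad\zeta=\alpha^{-3d},\qquad a^2=4c_0dL/(\beta m_2).$$

Then $\beta\ge1/\alpha\ge\delta$, $a\to0$, and $2|G|\zeta\to0$. It is thus likely that all sets of probability at most $\delta$ in these classes satisfy $|\nu-p|\le6a\beta$. Consequently,

$$|(y_f-x_f)-(y_g-x_g)|\le C\gamma/\sqrt\tau .\tag{20}$$

*The functions of $G$.* Let $X_g$ be the number of training errors of $g$. A binomial variable has a moment generating function no larger than that of the Poisson variable with the same mean. Chernoff's method therefore gives, for every real $z$,

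$$\mathrm{Prob}[X_g\le k_0]\le\gamma^{-k_0}\mathrm e^{-(1-\gamma)m_1e_g},\qquad \mathrm{Prob}[m_2h(\nu_g,e_g)>z]\le2\mathrm e^{-z}.$$

The two samples are independent. Hence the probability that some $g\in G$ has both $X_g\le k_0$ and

$$(1-\gamma)m_1e_g+m_2h(\nu_g,e_g)>\ln|G|+\gamma H$$

is at most $2\gamma^{-k_0}\mathrm e^{-\gamma H}$. This tends to zero because $k_0=o(H)$. By (18), it is likely that the neighbour of every compatible function satisfies

$$I_\tau(x_g,y_g)\le1+C\gamma .\tag{21}$$

For $m_2=0$ the same argument gives $x_g\le1+C\gamma$.

*Conclusion.* Recall that $\gamma$ is arbitrarily small and that $I_\tau$ is homogeneous.

If $0<\tau_*<\infty$, then (19) and (21) place all compatible functions in any prescribed neighbourhood of $K_{\tau_*}$. This gives the upper bound for $\epsilon_{\rm freq}$. For $\epsilon_{\rm opt}$, estimate $x_f$ by the midpoint of the section at height $y_f$ of a small closed convex neighbourhood of $K_{\tau_*}$. If the section is empty, choose any value. By compactness, the largest half-width of these sections tends to $R(\tau_*)$ as the neighbourhood shrinks.

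If $\tau_*=0$, use the constant estimate $1/2$ and the bound $0\le x_f\le1+C\gamma$.

If $\tau_*=\infty$, then (20) and (21) give $|y_f-x_f|\le(1+C\gamma)F(\tau)$. Since $F(\tau)\sim R(\tau)$, this bounds both thresholds.

We have proved the upper bounds in (7) and (10). Letting $s'\downarrow s$ gives those in (15) and (16).

## Appendix B

We prove the lower bounds. A *configuration of weight $w$* consists of a finite set $U\subset\Omega$ with positive weights $u_i$, a point $\xi_0\notin U$, and a subfamily $\mathcal F'\subset\mathcal F$. Every function of $\mathcal F'$ is correct at $\xi_0$, and its errors in $U$ have total weight $w$. Along our sequence of problems we require two properties.

1. The weights satisfy $\min_iu_i\to\infty$ and $\sum_iu_i=o(m_1)$.
2. Fix any $0<c<1$, and let $D\subset U$ contain the points independently, with probabilities at least $\mathrm e^{-(1-c)u_i}$. Then it is likely that $D$ contains all the errors in $U$ of some $f\in\mathcal F'$.

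For $\mathcal S_d$, take $\lfloor m_1/L^2\rfloor$ points of weight $L$, and let $\mathcal F'$ consist of their $d$-element subsets. The mean size of $D$ is at least $d\alpha^c/(2L^2)$, so it is likely that $|D|\ge d$. This is a configuration of weight $w=dL$.

We show that any configuration gives

$$\epsilon_{\rm opt}\ge(1-o(1))R(\tau)\frac w{m_1},\qquad \epsilon_{\rm freq}\ge(1-o(1))F(\tau)\frac w{m_1},\tag{22}$$

the second inequality provided that $\tau_*>0$. We write $m^\pm=m\pm m^{2/3}$.

*Frequencies.* Suppose that $0<\tau_*<\infty$. Choose $x,y>0$ with $I_{\tau_*}(x,y)<1$; such points are dense in $K_{\tau_*}$. Give each $i\in U$ the probability $xu_i/m_1$, and give the rest to $\xi_0$.

Let the training and test examples arrive in two independent Poisson streams of unit rate. It is likely that the $m_1$th training example arrives before time $m_1^+$, and that the $m_2$th test example arrives between $m_2^-$ and $m_2^+$.

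Put $i$ in $D$ if it has no training arrival before $m_1^+$, exactly $\lfloor\tau yu_i\rfloor$ test arrivals before $m_2^-$, and no test arrival between $m_2^-$ and $m_2^+$. These events are independent for different $i$. By Stirling's formula their probabilities are

$$\exp\{-u_i[I_{\tau_*}(x,y)+o(1)]\},$$

uniformly in $i$. By property 2 it is likely that some compatible function has

$$e_f=xw/m_1,\qquad \nu_f=(y+o(1))w/m_1 .$$

This proves the converse statement of section 3, and the second inequality in (22) for finite $\tau_*$. For $\tau_*=\infty$ that inequality follows from the first, since $\epsilon_{\rm freq}\ge\epsilon_{\rm opt}$ and $F\sim R$.

*Arbitrary estimators.* We use a form of Le Cam's two-point method in which the two alternatives are chosen after the data have been generated.

Suppose first that $\tau_*>0$, and fix a small $\gamma>0$. There are a constant $c>0$ and bounded positive numbers $x_-<x_+$ and $y$ such that

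$$I_\tau(x_\pm,y)\le1-2c,\qquad x_+-x_-\ge2(1-\gamma)R(\tau),\qquad\sqrt\tau\,|\ln(y/x_\pm)|=O(1).\tag{23}$$

For finite $\tau_*$, slightly contract a nearly widest section of $K_{\tau_*}$ towards the origin. For $\tau_*=\infty$, use (13) with $\theta=1-\gamma/2$.

Choose independent fair signs $\sigma_i$. Define a measure $\mu$ by $\mu(i)=x_{\sigma_i}u_i/m_1$ and $\mu(\xi_0)=1$. Let $Z_\sigma$ be its total mass, and take $P_\sigma=\mu/Z_\sigma$ as the input distribution. By property 1, for any two choices of signs,

$$Z_\sigma=1+o(1),\qquad |Z_\sigma-Z_{\sigma'}|=o(x_+-x_-).\tag{24}$$

Draw two Poisson samples with intensities $m_1^+\mu$ and $m_2^+\mu$, and order them at random. It is likely that they contain at least $m_1$ and $m_2$ examples respectively. In that case, give the first $m_1$ and $m_2$ examples to the estimator. Conditionally on $\sigma$, these are independent examples from $P_\sigma$.

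Call the experiment a *success for $\sigma$* if the samples are large enough and all the estimates on $V$ are within $\epsilon$ of their values under $P_\sigma$. An estimator satisfying (1) succeeds with probability at least $1-\eta-o(1)$.

Let $Q_\pm$ be the two possible laws of the training and test counts at the point $i$. The mass that they have in common at training count zero is

$$\omega_i=\sum_j\min\{Q_+(0,j),Q_-(0,j)\}.$$

Put $b=m_2^+yu_i/m_1$ and $b_\pm=m_2^+x_\pm u_i/m_1$. The ratio of the Poisson probabilities of $j$ with means $b_\pm$ and $b$ is

$$\exp[-h(b,b_\pm)-(j-b)\ln(y/x_\pm)].$$

The Poisson law with mean $b$ gives probability at least $3/4$ to $|j-b|\le2\sqrt b$. Using (23), we obtain

$$\omega_i\ge\tfrac34\exp\big[-(1+o(1))(1-2c)u_i-O(\sqrt{u_i})\big]\ge4\mathrm e^{-(1-c)u_i}.\tag{25}$$

We can now generate the counts as follows. Declare each $i$ *mute* with probability $\omega_i$, independently of the signs and of the other points. At a mute point, draw the counts from the normalized common part of $Q_+$ and $Q_-$. At any other point, draw them from the normalized remainder of $Q_{\sigma_i}$. Mute points do not occur in the training set, and their signs have no influence on the data.

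Let $\sigma'$ be obtained from $\sigma$ by drawing the signs of the mute points afresh. Condition on the data, the estimator's randomization, the set of mute points and the remaining signs. Then $\sigma$ and $\sigma'$ are independent and identically distributed. By Jensen's inequality,

$$\mathrm{Prob}[\text{success for both }\sigma\text{ and }\sigma']\ge\mathrm{Prob}[\text{success for }\sigma]^2 .\tag{26}$$

Let $D$ be the set of mute points with $\sigma_i=+$ and $\sigma'_i=-$. It contains the points independently, with probabilities $\omega_i/4$. By (25) and property 2, it is likely that $D$ contains all the errors in $U$ of some $f\in\mathcal F'$. This function is compatible. By (24), its error probabilities under $P_\sigma$ and $P_{\sigma'}$ differ by

$$\frac w{m_1}\left(\frac{x_+}{Z_\sigma}-\frac{x_-}{Z_{\sigma'}}\right)=(1+o(1))(x_+-x_-)\frac w{m_1}.$$

If $\epsilon\le(1-2\gamma)R(\tau)w/m_1$, no estimate can be within $\epsilon$ of both values. The left-hand side of (26) then tends to zero, which contradicts (1). This proves the first inequality in (22) for $\tau_*>0$.

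Finally, suppose that $\tau_*=0$. Additional test examples can be ignored, so the bound for $\lceil\tau_0m_1\rceil$ test examples applies, for every fixed $\tau_0>0$. Letting $\tau_0\to0$ and using (12) gives (22). This completes the proofs of (7) and (10).

## Appendix C

Here the class and the target are fixed. We first supply the missing inequality in (18), and then construct configurations.

*The size of $G$.* We use Pajor's lemma [19]: a family of binary vectors shatters at least as many sets of coordinates, including the empty set, as it has members.

Let $\pi_j$ be the probability that $G$ shatters $j$ random examples. It vanishes for $j>d$. Put

$$n'=\lceil m_1^{1+2\gamma}\rceil,\qquad n=\lceil m_1^{1-\gamma}\rceil .$$

The members of $G$ give different patterns on $n'$ examples, except with probability at most $|G|^2\mathrm e^{-n'\delta}\to0$. Hence

$$\frac{|G|}2\le\sum_{j\le d}\binom{n'}j\pi_j\le\Big(\frac{2n'}n\Big)^d\sum_{j\le d}\binom nj\pi_j .\tag{27}$$

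The last sum is the mean number of subsets of $n$ examples that are shattered by $G$.

Since $n\epsilon_0=O(m_1^{-\gamma}\ln m_1)$, there is an integer $k$, depending only on $d$ and $\gamma$, for which $|G|(n\epsilon_0)^k\le(n+1)^{-d}$. The left-hand side bounds the probability that some member of $G$ makes more than $k$ errors on the $n$ examples. If none does, every shattered subset lies inside an error pattern of size at most $k$, so there are at most $2^k\Delta(n,k)$ such subsets. In any case there are at most $(n+1)^d$.

The last sum in (27) is therefore at most $2^k\Delta(n,k)+1$. It follows that

$$\ln|G|\le(s+3d\gamma+o(1))\ln m_1 ,$$

as required.

*Configurations.* There is nothing more to prove if $s=0$. Otherwise fix $0<s'<s$, and put $n=\lfloor m_1/\ln^2m_1\rfloor$. As $m_1$ increases, $n$ takes every large integer value. There are thus a fixed $k$ and infinitely many $m_1$ for which $\Delta(n,k)\ge n^{s'}$. If (14) also holds with the lower limit, we may take all large $m_1$.

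Choose at most $n$ points carrying this many error patterns of size at most $k$. We reduce the family of patterns three times, each time retaining a fraction that depends only on $k$.

First keep the patterns of the most common size, say $\ell$. The number of points tends to infinity, so some point $\xi_0$ belongs to at most half of these patterns; discard those that contain it. Finally, divide the other points into parts $U_1,\ldots,U_\ell$, and keep the patterns that have one point in each part. A random division retains on average a fraction $\ell!/\ell^\ell$, so some division does at least as well.

Regard the remaining patterns as the paths of a rooted tree, whose $j$th step specifies the point in $U_j$. For $j=\ell,\ldots,1$, group the nodes at depth $j-1$ according to the dyadic range of their number of children. Keep only the group that carries the most paths. Each step loses a factor of at most $1+\log_2n$, and does not change the number of children of any surviving deeper node.

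At the end, every node at depth $j-1$ has between $b_j$ and $2b_j$ children, where $1\le b_j\le n$ and

$$\sum_j\ln b_j\ge s'\ln n-O(\ln\ln n).$$

Call level $j$ *heavy* if $\ln b_j\ge\sqrt{\ln n}$. Let $U$ be the union of the parts at heavy levels, and give the points of $U_j$ the weight $\ln b_j$. Let $\mathcal F'$ contain one function for each path. The errors of each such function in $U$ have the same weight,

$$w\ge(s'-o(1))\ln m_1 .$$

Property 1 holds because $\sum_iu_i\le n\ln n=o(m_1)$.

For property 2, descend the tree, choosing a child in $D$ at each heavy level and any child at the other levels. The parts are disjoint, so the choices already made give no information about $D\cap U_j$. The probability of failing at a heavy level $j$ is therefore at most

$$\big(1-b_j^{-(1-c)}\big)^{b_j}\le\exp(-b_j^c)\to0 .$$

There are at most $k$ levels, so property 2 holds. Applying (22) and letting $s'\uparrow s$ completes the proofs of (15) and (16).

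*The perceptron.* Here $f(\xi)=+1$ if $\boldsymbol J\cdot\xi>0$, and $f(\xi)=-1$ otherwise. Put $\ell=\lfloor(N-1)/2\rfloor$.

Any non-zero $\boldsymbol J$ can be rescaled so that one of its components is $\pm1$. In each of these $2N$ affine spaces of dimension $N-1$, an example confines the correct weights to an open or closed half-space, or else imposes a constant condition. Shifting the boundaries slightly removes ties while preserving each of the finitely many patterns.

By the bound of Clarkson and Shor [20], for fixed $k$ and $M$ the points of $\mathbb R^M$ realize $O(n^{\lfloor M/2\rfloor})$ different ways of violating at most $k$ of $n$ half-spaces. Hence $\Delta(n,k)=O(n^\ell)$.

Conversely, after a linear change of coordinates the target vector is $(1,0,\ldots,0)$. It classifies all the inputs $(1,t,\ldots,t^{N-1})$, $t=1,2,\ldots$, as $+1$. For distinct positive integers $t_1,\ldots,t_\ell$, take as weights the coefficients of the polynomial

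$$\prod_{j=1}^\ell\Big[(t-t_j)^2-\tfrac14\Big].$$

Among these inputs, this perceptron errs exactly at $t_1,\ldots,t_\ell$. Thus $\Delta(n,\ell)\ge\binom n\ell$ for every $n$, which proves (17) and the existence of the limits.
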